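# A 7/3-Approximation for Single-Sink Capacitated Network Design, and a 2-Approximation for Unit Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-sink capacitated network design problem, cables of one fixed capacity are bought on the edges of an undirected graph, at minimum total cost, so that every source can send its whole demand to the sink along one path. Hassin, Ravi and Salman obtained the approximation ratios $\rho+2$ for integer demands and $\rho+1$ for unit demands, where $\rho$ is the ratio available for the Steiner tree problem. At present these ratios are 3.288 and 2.288. We give deterministic polynomial-time algorithms with ratios $7/3$ for integer demands and $2$ for unit demands. When no demand exceeds the cable capacity, the ratio $7/3$ also holds if each demand must stay within one cable on every edge, which improves the ratio $\rho+15/8$ of Morsy and Nagamochi.

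**Key Words.** Network design, Approximation algorithm, Unsplittable flow, Matroid intersection.

## 1. Introduction

A local access network carries the traffic of many users to one gateway over cables of a standard size. A cable costs the same whether it is full or nearly empty. The designer therefore has to weigh the savings from combining traffic against the detours needed to combine it.

The *capacitated network design problem* (CND) models this choice. The input is a connected undirected graph $G=(V,E)$ with rational edge costs $c_e\ge0$, a sink $t$, a set $S\subseteq V\setminus\{t\}$ of sources with positive integer demands $d_v$, and a positive integer capacity $U$. A solution assigns to each source one path to $t$ and buys $k_e$ cables on each edge $e$. The total demand crossing $e$, in both directions together, must be at most $k_eU$. The goal is to minimize $\sum_e k_ec_e$.

For large $U$ this is the Steiner tree problem, so CND is NP-hard. Salman et al. [SCRS] gave a 7-approximation. Hassin, Ravi and Salman [HRS] collect demand at hubs along a $\rho$-approximate Steiner tree and connect the hubs to the sink by shortest paths. They obtain the ratio $\rho+2$ in general and $\rho+1$ for unit demands. When every node other than $t$ is a source, their ratios are 3 and 2. Morsy and Nagamochi [MN] obtained $\rho+15/8$ for the *edge installation* variant, in which $d_v\le U$ and a demand may not be divided among the cables of an edge. The Steiner ratio has since fallen to $\ln4+\varepsilon$ [BGRS] and recently to $1.288$ [LZZZ].

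The table compares our results with the best earlier ratios known to us.

| Problem | Earlier ratio | This paper |
|---|---|---|
| CND, integer demands | $\rho+2=3.288$ | $7/3$ (Theorem 3.6) |
| CND, unit demands | $\rho+1=2.288$ | $2$ (Theorem 2.3) |
| Edge installation | $\rho+15/8=3.163$ | $7/3$ (Corollary 4.1) |

Further progress on Steiner trees cannot bring the earlier bounds down to ours, because $\rho\ge96/95$ unless P = NP [CC]. We do not improve the ratio 2 of [HRS] for unit demands at all non-sink nodes.

We keep the framework of a tree with hubs from [HRS]. That paper bounds the cost of the tree and the cost of the hub connections separately. We bound them together, using a tree on $S\cup\{t\}$ only, and this settles the unit-demand case. For general demands, the joint bound also allows us to mark at most one source in each branch of the tree and charge it less than the others. Matroid intersection finds the best tree and marks. A bottom-up procedure then routes the demands without splitting them, within the amount charged.

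Closely related ideas appear in capacitated vehicle routing. Zhao and Xiao [ZX] use matroid parity to construct a tour whose cost is at most twice the optimum minus the radial lower bound. The case $\kappa=0$ of our Lemma 2.2 is an analogue of this inequality for CND. The charge $d+(d-1)^+$ in Section 3 is a rescaling of the charge in the $\delta$-tank lemma of Friggstad et al. [FMRS], with $\delta=1/4$. Wang [W] combines these two tools with local search to obtain the ratio $5/2$ for unsplittable vehicle routing. Our marked trees are also related to the tree cover relaxation of Traub and Tröbst [TT].

The vehicle routing bounds compare against a solution made of separate routes, each carrying at most one vehicle load. A CND solution need not decompose in this way, since demands can share a cable on one edge and separate on the next. We must also pack demands along a tree, without doubling it into a tour.

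Section 2 treats unit demands and proves the joint bound. Section 3 treats integer demands, and Section 4 gives extensions.

## 2. Unit Demands

Let $c(u,v)$ be the distance between $u$ and $v$ in $G$, let $r(v)=c(v,t)$, and write $x^+=\max\{x,0\}$. Installing a cable between two nodes means installing it along a shortest path. A route over such cables is a walk in $G$, and it can be shortened to a path without increasing any load.

Let $\mathrm{OPT}$ be the optimal cost, and let $\mathrm{OPT}_s\le\mathrm{OPT}$ be the optimal cost when demands may be split among paths. Put
$$\mathrm{Rad}=\frac1U\sum_{v\in S}d_v\,r(v).$$

All our trees have node set $S\cup\{t\}$, have arc costs $c(u,v)$, and are directed towards $t$. We write $T_v$ for the set of sources in the subtree of $T$ rooted at $v$. For a vector $y$ and a set $X$, we write $y(X)=\sum_{v\in X}y_v$.

**Algorithm SPANNING**

1. Compute a minimum spanning tree $T$ on $S\cup\{t\}$.
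2. Find integers $y_v\ge0$ that minimize $\sum_{v\in S} y_vr(v)$ subject to
$$\lfloor d(T_v)/U\rfloor\le y(T_v)\le\lceil d(T_v)/U\rceil\qquad(v\in S).$$
3. Install one cable on each arc of $T$, and $y_v$ further cables between each $v$ and $t$.
4. Route the demands by a flow in these cables, integral if the data are integral.

The first lemma restates the routing result of [HRS] in terms of flows.

**Lemma 2.1.** *For any positive rational demands and capacity, Algorithm SPANNING runs in polynomial time and its cables cost at most $c(T)+\mathrm{Rad}$. They support a flow of all the demand to $t$, which can be taken integral if $U$ and the demands are integers.*

*Proof.* The sets $T_v$ form a laminar family, so the constraint matrix in Step 2 is totally unimodular. The fractional point $y_v=d_v/U$ is feasible and has value $\mathrm{Rad}$. An integral optimum of no greater value can therefore be found in polynomial time.

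Send $Uy_v$ units directly from $v$ to $t$. Send the signed amount $d(T_v)-Uy(T_v)$ from $v$ to its parent; its absolute value is less than $U$. The net outflow of every source $v$ is then $d_v$. Decompose this flow into paths and cycles, and discard the cycles. ∎

A *branch* of $T$ is a component of $T-t$. A *marked tree* is a pair $(T,M)$ in which $M\subseteq S$ contains at most one source of each branch. The *ascent* of $T$ is
$$\mathrm{up}(T)=\sum_{(u,v)\in T}\bigl(r(v)-r(u)\bigr)^+ .$$
Marks and ascent are needed only in Section 3.

**Lemma 2.2.** *Suppose that $d_v\le U$ for all $v\in S$. There is a probability distribution on marked trees $(T,M)$ such that $\Pr[v\in M]=d_v/U$ for every source $v$ and, for every $\kappa\ge0$,*
$$\mathbb E\bigl[c(T)+\kappa\,\mathrm{up}(T)\bigr]+(1+\kappa)\,\mathrm{Rad}\le(2+\kappa)\,\mathrm{OPT}_s .$$

*Proof.* Take an optimal splittable solution with $k_e$ cables on edge $e$, and discard any cables not connected to $t$. Divide its flow by $U$, cancel opposite flows, and orient each edge along its flow. This gives a flow $x$ with $0\le x_e\le k_e$ and net outflow $d_v/U$ at each source $v$.

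For an edge $e$ oriented from $u$ to $v$, let $\Delta_e=r(u)-r(v)$. Then $|\Delta_e|\le c_e$, and flow conservation gives
$$\mathrm{Rad}=\sum_e x_e\Delta_e\le \mathrm{OPT}_s. \tag{1}$$

For each source $v$, add a *return arc* $(t,v)$ with capacity 1 and flow $d_v/U$. The flow is now a circulation, so it is a convex combination of integral circulations that respect the same capacities. Draw one of these, $X$, according to the combination. Let $M$ be the set of sources whose return arc carries flow in $X$. Then $\mathbb E[X_e]=x_e$ and $\Pr[v\in M]=d_v/U$.

Form a directed multigraph with the following arcs:

- $k_e$ copies of each edge $e$ in its forward direction;
- $k_e-X_e$ copies of $e$ in its backward direction;
- the return arc of each source in $M$.

Since $X$ is a circulation, indegree equals outdegree at every node. The arcs form a connected graph containing $S\cup\{t\}$, so they admit an Euler tour. Cut the tour into closed walks at its visits to $t$. A return arc can occur only as the first arc of a walk.

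Select one visit to each source. For $v\in M$, select the visit made through its return arc. In each walk, join the selected visits in order and join the last of them to $t$. The resulting arcs form a tree $T$ whose branches are paths, each with at most one source in $M$.

The arcs of $T$ shortcut arc-disjoint parts of the tour that contain no return arc. The function $c(u,v)+\kappa(r(v)-r(u))^+$ satisfies the triangle inequality. Together with (1), this bounds the left side of the claimed inequality by the sum over all $e$ of
$$(2k_e-x_e)c_e+\kappa k_e(-\Delta_e)^++\kappa(k_e-x_e)\Delta_e^++(1+\kappa)x_e\Delta_e .$$
If $\Delta_e\ge0$, this term equals $(2k_e-x_e)c_e+(\kappa k_e+x_e)\Delta_e$. If $\Delta_e<0$, it is at most $2k_ec_e+\kappa k_e|\Delta_e|$. In both cases it is at most $(2+\kappa)k_ec_e$. ∎

**Theorem 2.3.** *Algorithm SPANNING is a 2-approximation algorithm for CND with unit demands.*

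*Proof.* Lemma 2.2 with $\kappa=0$ shows that a minimum spanning tree $T$ satisfies
$$c(T)+\mathrm{Rad}\le2\,\mathrm{OPT}_s. \tag{2}$$
By Lemma 2.1, the cables cost at most $2\,\mathrm{OPT}$ and support an integral flow. An integral flow gives each unit demand a single path. ∎

## 3. Integer Demands

With unequal demands, the cable leaving a hub cannot always be filled, and the sources must be charged for the unused space. Demands near $U/2$ are the most expensive. A marked source will pay less because it can use the tree's own connection to the sink.

Demands larger than $U$ are routed separately in a preprocessing step. For the remaining demands we **rescale so that $U=4$**, and thus $0<d_v\le4$. Define
$$\beta(d)=(d-1)^+,\qquad 
\xi(d)=\begin{cases}0,& d\le2,\\ (d-2)(6-d)/d,& 2<d\le4,\end{cases}$$
$$p(d)=\beta(d)+\xi(d),\qquad q(d)=\min\{3,\ d+\beta(d)\}.$$
For $d\ge2$ we have $p(d)=7-12/d$ and $q(d)=3$. The *price* of a marked tree is
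$$\Phi(T,M)=c(T)+\frac13\Bigl(\mathrm{up}(T)+\sum_{v\in M}p(d_v)r(v)+\sum_{v\in S\setminus M}q(d_v)r(v)\Bigr).$$
We shall show that any marked tree can be turned into a solution costing at most its price, and that the least price is at most $\frac73\mathrm{OPT}_s$.

We call the demands *items*, and in formulas we identify an item with its size. For a set $X$ of items, let $d(X)$ be their total size and let $\beta(X)=\sum_{m\in X}\beta(m)$. Define two weights,
$$w(X)=d(X)+\beta(X),\qquad w^*(X)=(d(X)-1)^++\beta(X\setminus\{z\})+\xi(z),$$
where, for $w^*$, the set $X$ is nonempty and $z$ is a largest item of $X$.

The algorithm moves items along $T$ in bundles. A *bundle* is a set $X$ of items with $d(X)\le4$, together with a directed path of $T$ at whose nodes these items wait. The path runs from a *foot* $h$ to a *top* $u$, and it satisfies $r(h)\le r(u)$. If the path is the single node $u$, we say that the bundle *sits at* $u$. The items are listed from foot to top, with ties broken in a fixed way.

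A bundle is either *plain* or *marked*. Its *reserve* is
$$w(X)\,r(h)+r(u)-r(h)\quad\text{if it is plain},\qquad w^*(X)\,r(h)\quad\text{if it is marked}.$$
To *raise* a bundle is to move its items to its top. To *ship* a set of items from $h$ is to move them to $h$ and send them from there to $t$ on a new cable. The *charge* for this shipment is $3r(h)$, which is three times its cost.

**Algorithm MARKED**

*Preprocessing.* Route each source $v$ with $d_v>U$ along a shortest path, on $\lceil d_v/U\rceil$ cables of its own, and remove it from $S$. Rescale so that $U=4$.

*Initialization.* Find a marked tree $(T,M)$ of minimum price, and install one cable on each arc of $T$. The item of each source $v$ forms a bundle sitting at $v$, which is marked if and only if $v\in M$.

*Standing rule.* Whenever a plain bundle $X$ with $w(X)\ge3$ appears, ship it from its foot and replace it by an empty plain bundle sitting at its top.

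*Main step.* Repeat the following until all sources are processed.

1. Choose an unprocessed source $u$ whose children are all processed. Let $u'$ be its parent.
2. Combine the bundles with top $u$, two at a time, until one bundle remains. Let $h$ be its foot.
3. If $u'=t$ or $r(u')<r(h)$, raise the bundle and move it across $(u,u')$, so that it sits at $u'$. Otherwise extend its path by $(u,u')$, leaving the items where they are.

Because of the standing rule, a plain bundle that is being combined has $w(X)<3$, and so each of its items is smaller than 2. Combining two bundles produces one bundle, the *survivor*, which is marked exactly when one of the two was. Hence a branch never holds two marked bundles.

**Procedure to combine two bundles with top $u$**

Name the bundles $A$ and $B$ so that the distances $r_A$ and $r_B$ from their feet to $t$ satisfy $r_A\le r_B$.

If $d(A)+d(B)\le4$, raise $B$ and add its items to $A$.

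Otherwise let $z$ be a largest item of $B$. Among the available operations ALONE, SWAP($B$), FILL and TOP-UP, perform one that minimizes the charge plus the survivor's reserve.

- **ALONE** (available if $A$ is plain). Ship $A$ from its foot. The survivor is $B$.

- **SWAP($P$)** (for plain $A$, and $P\subseteq B$ with $d(A)+d(P)>4$). Let $F$ be the longest initial segment of the list of $A$ with $d(P)+d(F)\le4$, and let $N=A\setminus F$. If $d(P)+d(N)>4$, the operation is *blocked* and is not available. Otherwise raise $B$, ship $P\cup F$ from the foot of $A$, and move $N$ to $u$. The survivor $N\cup(B\setminus P)$ sits at $u$.

- **FILL** (for plain $A$). If $d(A)+z>4$, this operation is SWAP($\{z\}$), which may be blocked. Otherwise raise $B$ and add its items to $A$ in nonincreasing order, starting with $z$ and stopping at the first item that does not fit. Ship the resulting set from the foot of $A$. The rest of $B$ survives and sits at $u$.

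- **TOP-UP** (available if one bundle $Z$ is marked and the other bundle $Y$ is plain). Let $N'$ be the longest final segment of the list of $Y$ with $d(Z)+d(N')\le4$. Move $N'$ to $u$, and ship $Z\cup N'$ from the foot of $Z$. The survivor is $L=Y\setminus N'$. If $d(N')\le d(L)$, it stays in place on the path of $Y$. Otherwise it is raised and sits at $u$.

Every operation other than ALONE ships a set $K$ and leaves a set $L$ such that
$$d(K)\le4<d(K)+m\quad\text{for some item } m\in L, \tag{3}$$
namely for the first item that did not fit.

When $A$ is plain, write $\delta=3-w(A)>0$. In SWAP($P$), let $m$ be the first item of $N$. We have $d(P)+d(F)+m>4$. Also $d(A)+m\le w(A)+1$, since $\beta(m)\ge m-1$. Hence
$$d(N)=d(A)-d(F)<d(A)+m+d(P)-4\le d(P)-\delta. \tag{4}$$
In particular,
$$\text{if SWAP}(P)\text{ is blocked, then }\ \delta<2d(P)-4\ \text{ and }\ d(P)>2. \tag{5}$$

**Lemma 3.1.** *Algorithm MARKED delivers every item to $t$ undivided. Each cable on $T$ and each shipment carries a total size of at most 4.*

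*Proof.* Some operation is always available: ALONE if $A$ is plain, and TOP-UP if $A$ is marked. Every survivor has size at most 4. For SWAP this follows from (4), and for the other operations it is immediate. Shipments have size at most 4 by construction.

The paths of the current bundles are arc-disjoint. An arc is unused until Step 3 reaches it, and it is never used again after it has ceased to belong to a bundle. For an arc $f$ on the path of a bundle, let $\lambda(f)$ be the total size that has crossed $f$ so far, in either direction. Let $b(f)$ be the total size of the bundle's items waiting on the foot side of $f$. We maintain the invariant
$$\lambda(f)=0\ \text{ for plain bundles},\qquad \lambda(f)\le\min\{b(f),\,4-b(f)\}\ \text{ for marked bundles}.$$

Extending the path, or adding items at its top, preserves the invariant. Raising the bundle brings the load of $f$ to $\lambda(f)+b(f)\le4$. Shipping the whole bundle together with further items from its top, of total size at most 4, brings the load to at most $\lambda(f)+4-b(f)\le4$. Only two other kinds of movement occur.

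In SWAP($P$), consider an arc $f$ on the path of $A$. If some item of $N$ is on the foot side of $f$, then so is all of $F$, and the load of $f$ is at most $d(P)+d(N)$. Otherwise the load is at most $d(P)+d(F)$. Both amounts are at most 4.

In TOP-UP, consider an arc $f$ on the path of $Y$. If $L$ is raised, the load of $f$ is at most $d(Y)$. Suppose that $L$ stays in place. If an item of $N'$ crosses $f$, then all of $L$ is on the foot side of $f$. Therefore $\lambda(f)\le d(N')\le d(L)=b(f)$ and $\lambda(f)+b(f)\le d(Y)\le4$. The invariant for a marked bundle thus holds. ∎

We turn to the cost. Directly from the definitions, $w^*(X)\le w(X)$ if no item of $X$ exceeds 2, and $w^*(X)\le1$ if $d(X)\le2$. We need two further inequalities.

**Lemma 3.2.** *Let $Z$ and $Y$ be disjoint sets of items. Suppose that $0<d(Z)\le4$ and that every item of $Y$ is smaller than 2. Let $z$ be a largest item of $Z$.*

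(a) $w^*(Z\cup Y)\le w^*(Z)+w(Y)$.

(b) *If $Z\cup Y$ is partitioned into sets $K$ and $L$ that satisfy (3), and $z\in K$, then*
$$3+\xi(z)+w^*(L)\le w^*(Z)+w(Y).$$

*Proof.* (a) The term $(d(\cdot)-1)^+$ grows by at most $d(Y)$ when $Y$ is added. If the largest item changes, then both the old and the new largest item are smaller than 2, so $\xi$ vanishes on both. Omitting a larger item from the sum of the $\beta$-values cannot increase that sum.

(b) Since $L\subseteq(Z\setminus\{z\})\cup Y$, we have
$$w^*(Z)+w(Y)\ge d(K)+d(L)-1+\beta(L)+\xi(z).$$
If $d(L)<1$, then $w^*(L)=0$, and the claim follows from $d(K)+d(L)>4$.

Suppose that $d(L)\ge1$, and let $m$ be the item in (3). No item other than $z$ exceeds 2, so $w^*(L)\le d(L)-1+\beta(L)-\beta(m)$. The claim follows because $d(K)+\beta(m)\ge d(K)+m-1>3$. ∎

**Lemma 3.3.** *When two bundles are combined, the charge, if any, plus the survivor's reserve is at most the sum of their reserves.*

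*Proof.* Write $(a_1,a_2,a_3)$ for the number
$$a_1r_A+a_2(r_B-r_A)+a_3(r(u)-r_B).$$
The three distances in this expression are nonnegative, so coordinatewise inequalities between triples imply inequalities between the numbers. The quantities we need are as follows.

| | On the path of $A$ | On the path of $B$ | Sitting at $u$ |
|---|---|---|---|
| Reserve of a plain bundle of weight $w$ | $(w,1,1)$ | $(w,w,1)$ | $(w,w,w)$ |
| Reserve of a marked bundle of weight $w^*$ | $(w^*,0,0)$ | $(w^*,w^*,0)$ | $(w^*,w^*,w^*)$ |
| Charge for shipping from the foot | $(3,0,0)$ | $(3,3,0)$ | |

If $d(A)+d(B)\le4$, the claim follows from the additivity of $w$ and from Lemma 3.2(a). Assume from now on that $d(A)+d(B)>4$.

The *surplus* of an operation is the sum of the two reserves, minus the charge and the survivor's reserve. We must find an available operation with nonnegative surplus. For this it suffices to find a combination of surpluses, with positive coefficients, that is nonnegative.

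**Case 1: $A$ is marked and $B$ is plain.** The reserves add up to $(w^*(A)+w(B),\,w(B),\,1)$. Apply TOP-UP. If $L$ is raised, then $d(L)<d(B)/2<2$, so $w^*(L)\le1$. Whether or not $L$ is raised, the charge plus the new reserve is therefore at most $(3+w^*(L),\,w^*(L),\,1)$. The surplus is nonnegative by Lemma 3.2(b) and the inequalities $w^*(L)\le w(L)\le w(B)$.

**Case 2: both bundles are plain.** The reserves add up to $(w(A)+w(B),\,w(B)+1,\,2)$. ALONE has surplus $(-\delta,1,1)$.

Since $z<2$, FILL is not blocked, by (5). Let it ship $K$ and leave $L$, and put $\gamma=w(K)-3$ and $\eta=w(L)-2$. Then
$$\delta+\gamma+\eta=w(B)-2<1,$$
and FILL has surplus $(\gamma,\,1+\delta+\gamma,\,-\eta)$.

Let $m$ be the first item that did not fit. As $z\in K$, inequality (3) gives
$$\gamma\ge d(K)+\beta(z)-3>\max\{1-m,\ z-m\}.$$
There are two possibilities.

- If FILL does not swap, then $m\le z$, so $\gamma>\max\{1-z,0\}$. Also $w(L)\le w(B)-z<3-z$, so $\eta<1-z<\gamma$.
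- If FILL swaps, then $m\le d(N)<z-\delta$ by (4), so $\gamma>\delta$.

In both cases $\gamma>0$ and $\gamma>\min\{\delta,\eta\}$. If $\eta\le0$, FILL has nonnegative surplus. If $\eta>0$, then $\delta$ and $\eta$ both lie in $(0,1)$, so $\gamma>\delta\eta$. The surplus of FILL plus $\eta$ times the surplus of ALONE is then
$$(\gamma-\delta\eta,\ 1+\delta+\gamma+\eta,\ 0)\ge0 .$$

**Case 3: $A$ is plain and $B$ is marked.** Put $\omega=w^*(B)$. The reserves add up to $(w(A)+\omega,\,\omega+1,\,1)$.

Suppose first that SWAP($B$) is not blocked. It leaves $L=N$, and (4) gives $2d(N)<d(B)+d(N)\le4$. Hence $w^*(L)\le1$. The charge plus the new reserve is $(3+w^*(L),\,w^*(L),\,w^*(L))$, and the surplus is nonnegative by Lemma 3.2(b).

Now suppose that SWAP($B$) is blocked. Let $F$ and $N$ be its two segments, and let $m$ be the first item of $N$. By (5) we have $d(B)>2$, so $\omega>1$.

Consider TOP-UP. Its final segment $N'$ fits together with $B$, whereas $N$ does not, so $N'\subsetneq N$. Its survivor $L$ therefore contains $F$ and $m$, and
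$$d(L)\ge d(F)+m>4-d(B)\ge d(N').$$
Thus $L$ stays in place, with reserve $(w^*(L),0,0)$, and the charge is $(3,3,0)$. By Lemma 3.2(b), the surplus of TOP-UP is at least
$$(\xi(z),\ \omega-2,\ 1). \tag{6}$$
This settles the case $\omega\ge2$. Assume that $1<\omega<2$.

If FILL is not blocked, Lemma 3.2(b) shows that its survivor $L$ satisfies $w^*(L)\le w(A)+\omega-3<\omega<2$. Its surplus is then at least $(0,1,-1)$. Adding (6) gives at least $(0,\omega-1,0)\ge0$.

If FILL is blocked, then $z>2$ and $\delta<2z-4$ by (5). We also have $\omega\ge z-1+\xi(z)=7-12/z$, so $0<2-\omega\le(12-5z)/z$. Since $24-10z\le6-z$ for $z\ge2$, it follows that
$$\delta(2-\omega)\le\frac{(z-2)(24-10z)}{z}\le\frac{(z-2)(6-z)}{z}=\xi(z).$$
ALONE has surplus $(-\delta,1,1)$. Adding $2-\omega$ times this triple to (6) gives a nonnegative triple. ∎

**Lemma 3.4.** *The cables installed after preprocessing cost at most $\Phi(T,M)$.*

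*Proof.* We follow the sum of all charges made so far and all current reserves. After initialization and the first use of the standing rule, a marked source contributes $p(d_v)r(v)$ to this sum, and an unmarked source contributes $q(d_v)r(v)$.

Later uses of the standing rule do not increase the sum, because a plain bundle with foot $h$ and weight at least 3 has reserve at least $3r(h)$. By Lemma 3.3, combining bundles does not increase it either.

In Step 3, moving a bundle to $u'$ does not increase its reserve, since then $r(u')\le r(h)$. Extending its path increases the reserve by at most $(r(u')-r(u))^+$. The total of all charges is therefore at most
$$\mathrm{up}(T)+\sum_{v\in M}p(d_v)r(v)+\sum_{v\in S\setminus M}q(d_v)r(v).$$
The shipments cost one third of their charges, and the cables on $T$ cost $c(T)$. ∎

**Lemma 3.5.** *Suppose that no demand exceeds $U=4$. A marked tree of minimum price can be found in polynomial time, and its price is at most $\frac73\mathrm{OPT}_s$.*

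*Proof.* We first check that, for $0<d\le4$,
$$\frac d4\,p(d)+\Bigl(1-\frac d4\Bigr)q(d)\le d. \tag{7}$$
For $d\le1$ and for $d\ge2$, the left side equals $d$. For $1\le d\le2$, it equals $d-(d/2-1)^2$. For the random marked tree of Lemma 2.2, inequality (7) and the choice $\kappa=1/3$ give
$$\mathbb E[\Phi(T,M)]\le\mathbb E\bigl[c(T)+\tfrac13\mathrm{up}(T)\bigr]+\tfrac43\mathrm{Rad}\le\tfrac73\mathrm{OPT}_s .$$

To minimize the price, take a ground set consisting of all arcs $(u,v)$ with $u\in S$ and $v\in(S\cup\{t\})\setminus\{u\}$, together with one *mark* for each source. Define two matroids on it.

- The first is a partition matroid. It allows at most one arc leaving each source and places no restriction on marks.
- The second is a graphic matroid. An arc between two sources is an edge joining them. The mark of $v$ is an edge from $v$ to a common new node $o$. An arc $(u,t)$ is an edge from $u$ to a new node of its own.

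Consider a set containing exactly one arc out of each source. It is independent in the second matroid exactly when its arcs form no cycle and no branch holds two marks, since two marks in one branch would close a cycle through $o$. The common independent sets with $|S|$ arcs are therefore exactly the marked trees.

Give the arc $(u,v)$ the cost $c(u,v)+\frac13(r(v)-r(u))^+$, and give the mark of $v$ the cost $\frac13(p(d_v)-q(d_v))r(v)$. The cost of a marked tree then differs from its price by a constant. Subtract from every arc cost a number larger than the sum of the absolute values of all costs. Every minimum-cost common independent set now has $|S|$ arcs. Such a set can be found in polynomial time by weighted matroid intersection [Sch, Chapter 41]. ∎

**Theorem 3.6.** *Algorithm MARKED is a deterministic polynomial-time $7/3$-approximation algorithm for CND with arbitrary positive integer demands.*

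*Proof.* The solution is feasible by Lemma 3.1. The running time is polynomial by Lemma 3.5 and because at most $|S|$ combinations are performed.

Let $H$ be the set of sources removed in preprocessing. For $v\in H$, put $a_v=\lceil d_v/U\rceil-1$, so that $1\le a_v<d_v/U$. Take an optimal solution. For each $v\in H$, delete its demand, and delete $a_v$ cables from every edge of its path. No edge loses more capacity than load, so the result is feasible for the remaining sources. Their optimal cost $\mathrm{OPT}'$ therefore satisfies
$$\mathrm{OPT}'\le\mathrm{OPT}-\sum_{v\in H}a_vr(v).$$
Preprocessing costs $\sum_{v\in H}(a_v+1)r(v)\le2\sum_{v\in H}a_vr(v)$. By Lemmas 3.4 and 3.5, the total cost is at most
$$2\sum_{v\in H}a_vr(v)+\tfrac73\mathrm{OPT}'\le\tfrac73\mathrm{OPT}.\qquad∎$$

## 4. Extensions

If no demand exceeds $U$, preprocessing does nothing and no item is ever divided among cables. Moreover, Lemma 3.5 compares the cost with $\mathrm{OPT}_s$, which is also a lower bound for the problem of [MN].

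**Corollary 4.1.** *If $d_v\le U$ for all $v$, Algorithm MARKED returns a solution of cost at most $\frac73\mathrm{OPT}_s$ in which each demand uses a single cable on each edge of its path. It is thus a $7/3$-approximation algorithm for the edge installation problem.*

The ratio 2 extends to splittable demands, and it is approached when all demands are small.

**Corollary 4.2.** *The splittable version of CND has a 2-approximation algorithm. For rational $0<\varepsilon<1$, CND with all demands at most $\varepsilon U$ has a $\bigl(2+\frac{\varepsilon}{1-\varepsilon}\bigr)$-approximation algorithm.*

*Proof.* Inequality (2) holds for arbitrary demands. To see this, replace each source, in the analysis only, by sources of demand at most $U$ attached to it by edges of cost zero. This changes none of the three quantities in (2). Lemma 2.1 now gives the first claim.

For the second claim, run Algorithm SPANNING with capacity $(1-\varepsilon)U$. Dinitz, Garg and Goemans [DGG] show that a single-sink flow in a directed network can be made unsplittable in polynomial time, increasing the flow on each arc by at most the largest demand. Apply their theorem to the support of our flow in the network formed by $T$ and the direct connections. Each connection in this support has at least one cable, and hence at least $\varepsilon U$ spare capacity, so the result is feasible. By (1) and (2), its cost is at most
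$$c(T)+\frac{\mathrm{Rad}}{1-\varepsilon}\le\Bigl(2+\frac{\varepsilon}{1-\varepsilon}\Bigr)\mathrm{OPT}.\qquad∎$$

Hassin, Ravi and Salman also consider a version with no prescribed sink, in which any node $v$ may absorb demand at a cost of $f_v$ for each block of $U$ units. As they observe, it reduces to CND by joining a new sink to each node $v$ with an edge of cost $f_v$. The ratios $7/3$ for integer demands and 2 for unit demands therefore hold for this version as well.

We leave open whether the ratio 2 can be attained for arbitrary unsplittable demands.
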